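\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\De}{\Delta_{\rm eff}}

\title{Sample-Complexity Exponents of LoRA and Full Fine-Tuning\\ in a Solvable Attention Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, how many samples regularized fine-tuning needs to add a rank-one task to a pre-trained attention layer. The setting is the tied single-head softmax model of Duranthon, Boncoraglio and Zdeborov\'a, with a fixed number of Gaussian tokens of dimension $D$ and fresh fine-tuning data. For every checkpoint of bounded norm that correlates with the pre-training target, penalizing the Schatten-$p$ norm of the update gives the critical sample size $D^{\nu}$, where $\nu$ is $5/2-2/p$ clipped to $[1,2]$. This is $D$ for LoRA with weight decay, at any rank, $D^{3/2}$ for full fine-tuning penalized by the Euclidean distance to the checkpoint, and $D^2$ for the spectral norm. Below the last two scales, no regularization strength changes the limiting test predictions. For checkpoints with a spread spectrum, $4/3<p<4$ and slowly vanishing regularization, we obtain the exact learning curve. At $p=2$ its threshold depends on the checkpoint only through its trace. For convex Lipschitz losses and step sizes that ensure sufficient decrease, we also show that gradient, sign and spectral descent, polynomially below their critical scales, learn nothing before the training loss is polynomially small. The proofs use no replica assumption.
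\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \cite{lora} was introduced as a cheap substitute for full fine-tuning. It is natural to ask whether it is also a better estimator when data are scarce, and by how much. Counting parameters suggests that a rank-$r$ update of a $D\times D$ matrix needs $rD$ samples and an unrestricted one needs $D^2$. These are the scales found by Zindari, Mulayoff and Stich in linear regression \cite{zindari}. In that setting, however, the pre-trained weights only shift the labels. In an attention layer they multiply the update, so they also decide which changes of the function are cheap.

Duranthon, Boncoraglio and Zdeborov\'a \cite{source} recently proposed an attention model in which this effect can be studied. An extensive-rank matrix is pre-trained on $\Theta(D^2)$ sequences, and the downstream task adds a rank-one term to it. Using replica methods, they characterize a rank-one adapter trained on $N'=\Theta(D)$ sequences, and find that pre-training acts on it through an effective noise $\De$. The pre-trained weights stay frozen throughout their analysis, which leaves open the comparison with full fine-tuning.

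We let all the weights move and make this comparison rigorously. The layer then has two ways to fit its training set. It can grow a new rank-one component, which generalizes. It can also perturb the pre-trained component slightly in many directions, which memorizes the labels and is invisible on test data. The norm of the update decides which way is cheaper. The resulting exponents differ from those given by counting parameters.

\paragraph{Contributions.}
We consider this model with fresh fine-tuning data, and any checkpoint of bounded norm that correlates with the pre-training target.
\begin{enumerate}
\item We find the critical sample size of fine-tuning with a Schatten-$p$ penalty, for every $p$ and up to logarithms (Result~\ref{res:exp}). When $\De$ is below a constant, this is a polynomial separation in sample complexity: $D$ for LoRA, against $D^{3/2}$ for Euclidean full fine-tuning with any regularization strength.
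\item For checkpoints with a spread spectrum, we show that rank-$r$ updates under the Euclidean penalty have critical size $\max\{D,r\sqrt D\}$, up to logarithms (Result~\ref{res:rank}).
\item For the same checkpoints, $4/3<p<4$ and slowly vanishing regularization, we compute the exact learning curve at the critical scale (Result~\ref{res:curve}).
\item For convex Lipschitz losses, we extend the lower bounds to descent algorithms, up to the time when the training loss becomes polynomially small (Result~\ref{res:descent}).
\end{enumerate}

\paragraph{Further related work.}
Sample-complexity bounds for low-rank adaptation itself are given in \cite{arunan}. The bias that pre-training induces on fine-tuning has been analyzed for diagonal linear networks \cite{anguita,decleves}. Boursier and Flammarion \cite{boursier} show that two-timescale training adds one ReLU feature with $O(D)$ samples when the checkpoint has $O(\sqrt D)$ features. Our obstruction comes from a checkpoint of extensive rank. It is related to lazy training \cite{chizat,woodworth}, and the path-length argument of Appendix~\ref{app:descent} is in the spirit of \cite{oymak}. The large storage capacity of spectral optimizers was shown for associative memories in \cite{kim}.

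Two proof ideas have clear precedents. Splitting an interpolator into a part that predicts and a part that absorbs the residuals, and analyzing the latter by Gaussian widths or Dvoretzky's theorem, is known in linear regression \cite{koehler,lecue}. Interpolating quadratic measurements by least squares while preserving positivity is known from ellipsoid fitting \cite{saunderson,potechin}. We prove the versions needed here.

\paragraph{Notations.}
$\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty=\|\cdot\|_\op$. The conjugate exponent of $p$ is $q$. The space of symmetric $T\times T$ matrices is $\mathbb S$, and $|\cdot|$ is the Euclidean norm of a vector or of an element of $\mathbb S$. The constants $c,C>0$ do not depend on $D$ or $N'$. ``With high probability'' (w.h.p.) means with probability tending to one as $D\to\infty$. Random $o(1)$ terms vanish in probability.

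\section{A model for low-rank and full fine-tuning}

\textbf{Model architecture:} an input is a matrix $X\in\mathbb R^{T\times D}$ with independent $\mathcal N(0,1)$ entries, where $T\ge2$ is fixed. A symmetric $H\in\mathbb R^{D\times D}$ defines the centered pre-activation
\[
H[X]=XHX^\top-(\Tr H)I_T
\]
and the attention matrix $\sigma(H[X])$, where $\sigma$ is the row-wise softmax. As in \cite{source}, the checkpoint is $\hat W\in\mathbb R^{D\times P}$, and $\hat S=\hat W\hat W^\top/\sqrt P$. We absorb the normalization by setting
\[
U=D^{-1/2}P^{-1/4}\hat W,\qquad H_0=UU^\top=\hat S/D,\qquad H(\delta)=(U+\delta)(U+\delta)^\top .
\]
The matrix $\delta\in\mathbb R^{D\times P}$ is the update of the weights.

\textbf{Probabilistic model for the data:} the pre-training target is $H^*=S^*/D$, with $S^*=W^*W^{*\top}/\sqrt{P_0}$, and the new direction is $v=w^*/\sqrt D$. Here $W^*\in\mathbb R^{D\times P_0}$ and $w^*\in\mathbb R^D$ are standard Gaussian, and $P_0=\Theta(D)$. The fine-tuning label of $X$ is $\sigma(z')$, where
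\[
z'=(H^*+vv^\top)[X]+\xi .
\]
The noise $\xi\in\mathbb S$ has independent centered Gaussian entries, of variance $\Delta\geq0$ on the diagonal and $\Delta/2$ above it. We observe $N'$ samples, independent of each other and of pre-training. This is the case $\mathrm e=0$ of \cite{source}. The order parameters and the effective noise of that paper are
\[
Q_0=\|H^*\|_F^2,\quad Q=\|H_0\|_F^2,\quad M=\langle H_0,H^*\rangle,\quad \De=\frac\Delta2+Q_0-2M+Q .
\]

\textbf{Pre-training:} we condition on $H^*$, $v$ and $U$, and make no assumption on how $U$ was obtained. We take $N'\ge D$ unless stated otherwise, and assume that for a constant $K\geq1$
\begin{equation}
D\le P\le KD,\quad \|H^*\|_\op\le K/\sqrt D,\quad |v|\to1,\quad Q\le K,\quad M\ge 1/K. \tag{A}
\end{equation}
The conditions on $H^*$ and $v$ hold almost surely for large $D$. Those on $Q$ and $M$ hold for every checkpoint whose effective noise is smaller, by a constant $c$, than that of $\hat W=0$. Indeed, $2M-Q\ge c$ gives $M\ge c/2$ and $Q\le4Q_0$. Some results also require a \emph{spread} spectrum:
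\begin{equation}
\|H_0\|_\op\le K/\sqrt D. \tag{S}
\end{equation}
This holds, for instance, for perfect pre-training, $\hat S=S^*$.

\textbf{Fine-tuning:} let $\ell(z,z')=\|\sigma(z)-\sigma(z')\|_F^2$. For fixed $p\in[1,\infty]$ and $s>0$, and for $\lambda>0$, we study
\begin{equation}\label{eq:erm}
\hat\delta\in\argmin_\delta\ \mathcal L(\delta)+\lambda\|\delta\|_p^s,\qquad
\mathcal L(\delta)=\frac1{N'}\sum_{\mu=1}^{N'}\ell\big(H(\delta)[X_\mu],z'_\mu\big).
\end{equation}
The case $p=s=2$ is full fine-tuning with the L2-SP penalty \cite{l2sp}. The case $p=s=1$, restricted to $\rank\delta\le r$, is rank-$r$ LoRA with weight decay on its two factors. This is because the minimum of $(\|B\|_F^2+\|A\|_F^2)/2$ over the factorizations $\delta=BA$ is $\|\delta\|_1$. The case $p=\infty$ is the geometry of spectral optimizers such as Muon \cite{bernstein}.

\textbf{Measured performances:} the test error is $\mathcal E'(H)=\E\,\ell(H[X],z')$. We compare it with the \emph{frozen} and \emph{oracle} errors
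\[
\mathcal E'_{\rm fr}=\mathcal E'(H_0),\qquad \mathcal E'_{\rm or}=\mathcal E'(H_0+vv^\top).
\]
There is a constant $c_*=c_*(K,T)>0$ such that $\mathcal E'_{\rm fr}-\mathcal E'_{\rm or}\ge c_*$ whenever $\De\le c_*$ and $D$ is large. In that case no method reaches the oracle error, on average over $w^*$, with $o(D)$ samples. Both facts are proved in Appendix~\ref{app:facts}.

\textbf{Comments and limitations:} we center by the population mean and place the loss on the attention matrices. These are the reduced forms used in \cite[Appendices A.1 and A.2]{source}. As there, the estimators are global minimizers, and the model has one tied head and Gaussian inputs. Our penalties are centered at the checkpoint, so weight decay of $U+\delta$ towards zero is not covered. We do not prove that the pre-training minimizer of \cite{source} satisfies (S).

\section{Asymptotic characterization of fine-tuning}

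Each Result below is a theorem, proved in the appendices.

\subsection{Critical sample sizes}

Define
\begin{equation}\label{eq:nu}
\nu=\nu(p)=\begin{cases}1&1\le p\le 4/3,\\ 5/2-2/p&4/3\le p\le4,\\ 2&4\le p\le\infty.\end{cases}
\end{equation}

\begin{result}[Sample-complexity exponent]\label{res:exp}
Assume (A).
\begin{enumerate}
\item[(a)] Let $p>4/3$ and $N'\le D^\nu/\log^{12}D$. W.h.p., simultaneously for all $\lambda>0$ and all minimizers of \eqref{eq:erm},
\begin{equation}\label{eq:frozen}
\|H(\hat\delta)-H_0\|_F\le C/\log D,\qquad \mathcal E'(H(\hat\delta))=\mathcal E'_{\rm fr}+o(1).
\end{equation}
The same holds for interpolators of minimal $\|\delta\|_p$, for any penalty that is strictly increasing in $\|\delta\|_p$, and for any training loss $\ell\ge0$ with $\ell(z,z)=0$.
\item[(b)] Let $N'/D^\nu\to\infty$, with $N'\ge D^2\log^2D$ if $p>4$. There is a deterministic choice of $\lambda$ for which all minimizers satisfy
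\begin{equation}\label{eq:oracle}
\mathcal E'(H(\hat\delta))\le\mathcal E'_{\rm or}+o(1).
\end{equation}
This remains true under a constraint $\rank\delta\le r$, for any $r=r(D)\ge1$.
\end{enumerate}
\end{result}

The exponent comes from comparing two costs. Learning the task takes a rank-one update of size about one, in every Schatten norm. Memorizing takes an update with $\Theta(D)$ singular values of size about $\sqrt{N'}D^{-5/4}$, whose norm is $\sqrt{N'}D^{1/p-5/4}$. The two costs meet at $N'=D^{5/2-2/p}$. A rank constraint makes memorization more expensive, as follows.

\begin{result}[Role of the rank]\label{res:rank}
Assume (A), let $p=2$, and restrict \eqref{eq:erm} to $\rank\delta\le r$, where $1\le r\le D$.
\begin{enumerate}
\item[(a)] If $D\le N'\le r\sqrt D/\log^{12}D$, then \eqref{eq:frozen} holds w.h.p.\ for all $\lambda>0$.
\item[(b)] If (S) holds and $N'/\max\{D,r\sqrt D\}\to\infty$, then \eqref{eq:oracle} holds for a deterministic choice of $\lambda$.
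\end{enumerate}
\end{result}

\subsection{The learning curve at the critical scale}

Let $\mathsf G$ be a $D\times D$ GOE matrix, with off-diagonal variance $1/D$. We introduce one more order parameter of the checkpoint,
\[
\tau_p=\lim_{D\to\infty}D^{1/4-1/q}\big(\E\|\mathsf GU\|_q^q\big)^{1/q}.
\]
In particular $\tau_2^2=\lim D^{-3/2}\Tr\hat S$. Under (A) and (S) the sequence defining $\tau_p$ is bounded away from $0$ and $\infty$, so its convergence can be arranged by passing to a subsequence.

\begin{result}[Exact learning curve]\label{res:curve}
Assume (A) and (S), and let $4/3<p<4$. Suppose that $Q_0,Q,M$ converge, that $\tau_p$ exists, and that $N'/D^\nu\to\gamma\in(0,\infty)$. Using the limiting values of the order parameters, set for $a\ge0$
\begin{equation}\label{eq:F}
F(a)=a^{p/2}+\Big[\tilde\gamma\,\big(\De+(1-a)^2\big)\Big]^{p/2},\qquad \tilde\gamma=\frac{(T^2+T-2)\,\gamma}{4\tau_p^2}.
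\end{equation}
There is a deterministic sequence $\varepsilon_D\to0$ with the following property. If $\lambda\to0$ and $\lambda/\varepsilon_D\to\infty$, then all minimizers of \eqref{eq:erm} satisfy $\mathcal L(\hat\delta)=o(1)$ and
\[
\min_{a\in\argmin F}\ \|H(\hat\delta)-H_0-a\,vv^\top\|_F=o(1).
\]
If $F$ has a unique minimizer $a$, the test error converges to
\begin{equation}\label{eq:test}
\E\,\big\|\sigma\big(z+a(\chi\chi^\top-I_T)\big)-\sigma\big(z^*+\chi\chi^\top-I_T\big)\big\|_F^2 .
\end{equation}
Here $\chi\sim\mathcal N(0,I_T)$ is independent of $(z^*,z)\in\mathbb S^2$. The pairs $(z^*_{ij},z_{ij})$, $i\le j$, are independent centered Gaussians with covariance $\left(\begin{smallmatrix}\Delta/2+Q_0&M\\M&Q\end{smallmatrix}\right)$, doubled when $i=j$.
\end{result}

The scalar $a$ is the learned fraction of the task. The first term of $F$ is the cost of learning it. The second is the cost of memorizing the effective noise and the rest of the task. The main step of the proof is geometric. The changes of the training pre-activations produced by $\delta U^\top+U\delta^\top$, for $\|\delta\|_p\le1$, asymptotically fill a Euclidean ball (Lemma~\ref{lem:ball}). This statement does not involve the loss, so the non-convexity of the softmax loss is not an obstacle.

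\section{Consequences and applications}

\subsection{LoRA against full fine-tuning}

Results~\ref{res:exp} and \ref{res:rank} give the following critical sizes, up to logarithms.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Penalty & Samples\\
\midrule
LoRA of any rank, with weight decay & $\|\delta\|_1$ & $D$\\
Rank-$r$ update, spread checkpoint & $\|\delta\|_F^2$ & $\max\{D,r\sqrt D\}$\\
Full fine-tuning & $\|\delta\|_F^2$ & $D^{3/2}$\\
Full fine-tuning & $\|\delta\|_\op$ & $D^2$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that $\De\le c_*$ and $D\ll N'\le D^{3/2}/\log^{12}D$. Then tuned LoRA beats L2-SP by at least $c_*-o(1)$ in test error, even if the strength of L2-SP is selected on the test set. This holds also for $r=D$, where the two methods search over the same set of functions. Thus the advantage of LoRA does not require a smaller number of parameters.

\subsection{What pre-training controls}

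In the setting of Result~\ref{res:curve} with $p=2$, minimizing \eqref{eq:F} gives
\begin{equation}\label{eq:threshold}
a=\lim_{D\to\infty}\Big(1-\frac{N'_c}{N'}\Big)_+,\qquad N'_c=\frac{2\Tr\hat S}{T^2+T-2}.
\end{equation}
The effective noise, which summarizes pre-training for the adapter of \cite{source}, does not appear in $a$. Even with perfect pre-training and noiseless labels, the threshold is $N'_c\sim2D\sqrt{P_0}/(T^2+T-2)$. Multiplying $\hat S$ by a constant, as in the recalibration proposed in \cite{source}, multiplies the threshold by the same constant.

The nature of the transition changes at $p=2$. For $p<2$, we have $F(a)-F(0)\ge a^{p/2}-C\tilde\gamma^{p/2}a$ on $[0,1]$, an interval that contains all minimizers. A minimizer is therefore either $0$ or at least $(C\tilde\gamma^{p/2})^{-2/(2-p)}$. It equals $0$ for small $\gamma$ and tends to $1$ as $\gamma\to\infty$, so it jumps. For $p>2$, the function $F$ is strictly convex and $F'(0)<0$, so $a>0$ for every $\gamma>0$. The stationarity equation
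\[
a^{p/2-1}=2\tilde\gamma^{p/2}(1-a)\big(\De+(1-a)^2\big)^{p/2-1}
\]
then shows that, at fixed $\tilde\gamma$, a \emph{larger} effective noise increases the learned fraction.

\subsection{Descent algorithms}

The lower bounds have a counterpart without any penalty. Let $\|\cdot\|_\bullet$ be a norm on updates, with dual norm $\|\cdot\|_\circ$, and fix $c_0\in(0,1]$. Call $\delta_0=0,\delta_1,\dots$ a \emph{descent sequence} if, for all $t$,
\begin{equation}\label{eq:armijo}
\mathcal L(\delta_{t+1})\le\mathcal L(\delta_t)-c_0\,\|\nabla\mathcal L(\delta_t)\|_\circ\,\|\delta_{t+1}-\delta_t\|_\bullet .
\end{equation}
With Armijo step sizes, this covers gradient descent (Frobenius norm), sign descent (largest entry) and spectral descent (operator norm). The last two are the full-batch, momentum-free forms of Adam and Muon \cite{bernstein}.

\begin{result}[Descent methods memorize first]\label{res:descent}
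Assume (A). Let the training loss $\ell(z,z')\ge0$ be convex, differentiable and uniformly Lipschitz in $z$, with $\ell(z,z)=0$. Let $\|\cdot\|_\bullet$ be either a Schatten norm with $p>4/3$ and $\nu=\nu(p)$, or the largest-entry norm with $\nu=3/2$. Fix $\epsilon>0$, let $N'\le D^{\nu-\epsilon}$, and set $\eta=c_0\epsilon/10$. W.h.p., for all descent sequences and all $t$,
\[
\mathcal L(\delta_t)\ge D^{-\eta}\quad\Longrightarrow\quad\|H(\delta_t)-H_0\|_F\le D^{-\eta}.
\]
\end{result}

An admissible loss is the cross-entropy between attention rows, $\sum_i\mathrm{KL}(\sigma(z')_i\,\|\,\sigma(z)_i)$. For comparison, minimizing it over additive adapters $H_0+\Gamma$, with $\Gamma\succeq0$ and $\Tr\Gamma\le2$, is a convex program. By Lemma~\ref{lem:unif}(ii), the expected population loss of its solution exceeds that of the oracle by at most $C\sqrt{D/N'}$.

\section{Conclusions}

In this model, a pre-trained component of extensive rank gives fine-tuning a cheap way to memorize. The new task is learned once memorization costs more than learning, in the norm that the method uses. This comparison produces the exponents \eqref{eq:nu} and, for spread checkpoints, the threshold \eqref{eq:threshold}.

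Result~\ref{res:descent} does not describe the dynamics after the training loss has dropped below $D^{-\eta}$, and we have not proved matching upper bounds for these algorithms. Other open directions are untied or multi-head attention, growing context length, and fine-tuning on sequences reused from pre-training.

\appendix

\section{Preliminaries}

Write $n=N'$, $m=T^2+T-2$ and $\Lin(\delta)=\delta U^\top+U\delta^\top$. For $h\in\mathbb S^n$, set $|h|_1=\frac1n\sum_\mu|h_\mu|$ and $|h|_2^2=\frac1n\sum_\mu|h_\mu|^2$. Let $\mathbf X\in\mathbb R^{nT\times D}$ stack the training inputs, and let $H[\mathbf X]=(H[X_\mu])_{\mu\le n}$.

We use the standard inequalities of Bernstein and Hoeffding, Gaussian concentration, and the bound $\|\mathbf X\|_\op\le C\sqrt n$ w.h.p.\ \cite{vershynin}. We also use the following three results, in which all $\epsilon$'s are independent random signs.
\begin{itemize}
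\item \emph{Vector contraction} \cite{maurer}. If each $f_\mu$ is $1$-Lipschitz on a Euclidean space, then $\E\sup_x\sum_\mu\epsilon_\mu f_\mu(x_\mu)\le\sqrt2\,\E\sup_x\sum_{\mu,j}\epsilon_{\mu j}x_{\mu j}$, where $x=(x_\mu)_\mu$ ranges over any bounded set.
\item \emph{Matrix Chernoff} \cite{tropp}. Let $0\preceq Y_i\preceq R\,I_k$ be independent, with $\sum\E Y_i\succeq\theta I_k$. Then $\mathbb P(\lambda_{\min}(\sum Y_i)\le\theta/2)\le ke^{-\theta/(8R)}$.
\item \emph{Rademacher series} \cite{tropp}. Let $Z_\mu\in\mathbb R^{k\times k'}$ be deterministic, with $\|\sum Z_\mu Z_\mu^\top\|_\op\le\varsigma^2$ and $\|\sum Z_\mu^\top Z_\mu\|_\op\le\varsigma^2$. Then $\mathbb P(\|\sum\epsilon_\mu Z_\mu\|_\op\ge t)\le(k+k')e^{-t^2/(2\varsigma^2)}$.
\end{itemize}

\subsection{Elementary facts}\label{app:facts}

\paragraph{Moments.} Let $\zeta\in\mathbb S$. Diagonalizing $\zeta$ and $H$ shows that $\langle\zeta,H[X]\rangle$ has the law of $\sum_{i,j}\lambda_i(\zeta)\lambda_j(H)(g_{ij}^2-1)$, with independent standard Gaussians $g_{ij}$. Hence
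\begin{equation}\label{eq:var}
\Var\langle\zeta,H[X]\rangle=2|\zeta|^2\|H\|_F^2,\qquad \mathbb P\big(|H[X]|>t\|H\|_F\big)\le Ce^{-ct}.
\end{equation}
Also $\Var\langle\zeta,\xi\rangle=\Delta|\zeta|^2$. Let $\pi$ be the orthogonal projection of $\mathbb S$ onto the complement of the all-ones matrix. Its range has dimension $m/2$, so
\begin{equation}\label{eq:pi}
\E|\pi(H[X]+\xi)|^2=m\big(\Delta/2+\|H\|_F^2\big).
\end{equation}
The loss $\ell$ is Lipschitz and at most $2T$. By \eqref{eq:var}, H\"older's inequality and $\|U\|_4^4=Q$,
\begin{equation}\label{eq:stab}
|\mathcal E'(H)-\mathcal E'(\tilde H)|\le C\|H-\tilde H\|_F,\qquad \|H(\delta)-H_0\|_F\le C\|\delta\|_4+\|\delta\|_4^2 .
\end{equation}

\paragraph{Identifiability.} For all $R,\epsilon>0$ there is $c>0$ such that, for $z,z'\in\mathbb S$,
\begin{equation}\label{eq:ident}
|z'|\le R,\quad|\pi(z-z')|\ge\epsilon\quad\Longrightarrow\quad\ell(z,z')\ge c .
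\end{equation}
Indeed, consider a sequence with $|z'|\le R$ and $\ell(z,z')\to0$. The entries of $\sigma(z')$ are bounded below. Taking logarithms gives $(z-z')_{ij}-(z-z')_{ii}\to0$ for all $i,j$. By symmetry, all differences between entries of $z-z'$ vanish, so $\pi(z-z')\to0$.

\paragraph{The baselines.} Since $\sigma$ is $1$-Lipschitz, $\mathcal E'_{\rm or}\le T(T+1)\De$. For suitable constants, with probability at least $1/2$ we have both $|H_0[X]|\le C$ and $|\pi(vv^\top[X])|\ge c$. Then \eqref{eq:ident} gives $\E\,\ell((H_0+vv^\top)[X],H_0[X])\ge c$. By the triangle inequality, $\sqrt{\mathcal E'_{\rm fr}}\ge\sqrt c-\sqrt{\mathcal E'_{\rm or}}$. This proves the gap for small $\De$.

Now let $n=o(D)$ and let $w^*$ be Gaussian. Up to the centering term $|v|^2I_T$, the training labels depend on $v$ only through its projection on the span of the $nT$ tokens. Obtain $\tilde v$ by applying a uniformly random rotation of the orthogonal complement of this span. Then $v$ and $\tilde v$ produce the same training labels, and any estimator has the same expected test error for both. Since $v^\top\tilde v=o(1)$, the argument above shows that their test labels are at mean squared distance at least $c$. The expected test error is thus at least $c/4$, which exceeds $\mathcal E'_{\rm or}$ for small $\De$.

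\paragraph{A well-conditioned part of the checkpoint.} By (A), $\Tr H_0\ge M/\|H^*\|_\op\ge\sqrt D/K^2$. The eigenvalues of $\sqrt DH_0$ therefore have mean at least $K^{-2}$ and mean square at most $K$. By the Paley--Zygmund inequality, a fraction at least $1/(4K^5)$ of them is at least $1/(2K^2)$. By Markov's inequality, a fraction at most $1/(9K^5)$ exceeds $3K^3$. So $H_0$ has a spectral subspace $E$ such that
\begin{equation}\label{eq:E}
\dim E\ge cD,\qquad\text{the eigenvalues of $H_0$ on $E$ lie in }[c/\sqrt D,\ C/\sqrt D].
\end{equation}

\subsection{Uniform convergence}

Let $\mathbb B=\{\zeta\in\mathbb S^n:\max_\mu|\zeta_\mu|\le1\}$, and define
\[
G(\zeta)=\frac1n\sum_\mu\big(X_\mu^\top\zeta_\mu X_\mu-(\Tr\zeta_\mu)I_D\big),\quad\text{so that}\quad\langle G(\zeta),H\rangle=\frac1n\sum_\mu\langle\zeta_\mu,H[X_\mu]\rangle .
\]

\begin{lemma}\label{lem:unif}
Let $n\ge D$.
\begin{enumerate}
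\item[(i)] For deterministic $\zeta\in\mathbb B$ and $k\ge1$, $\E\|G(\zeta)\|_\op^k\le C_k(D/n)^{k/2}$.
\item[(ii)] Let $f(z;X,\xi)$ be $C$-Lipschitz in $z\in\mathbb S$, with $\E f(0;X,\xi)^2\le C$. Then
\[
\E\sup_{\|H\|_1\le R}\Big|\frac1n\sum_\mu f(H[X_\mu];X_\mu,\xi_\mu)-\E f(H[X];X,\xi)\Big|\le C'(1+R)\sqrt{D/n}.
\]
\item[(iii)] There is a random $\kappa_D\geq0$ with $\E\kappa_D\le C$ such that, for all symmetric $H$,
\[
|H[\mathbf X]|_1\le\kappa_D\big(\|H\|_F+\sqrt{D/n}\,\|H\|_1\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $e$, $e^\top G(\zeta)e$ is an average of independent centered variables of bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net give $\|G(\zeta)\|_\op\le C(\sqrt{(D+t)/n}+(D+t)/n)$ with probability at least $1-2e^{-t}$. This implies (i).

For (ii), subtract the value at $H=0$, which contributes $C/\sqrt n$. Apply symmetrization and vector contraction to each of the two one-sided suprema. This bounds them by $CR\,\E\|G(\zeta)\|_\op$, where the coordinates of $\zeta$ in an orthonormal basis are random signs independent of $\mathbf X$. Conclude by (i).

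For (iii), apply (ii) with $f=|z|$ and $R=\sqrt{n/D}$. Then use $\E|H[X]|\le C\|H\|_F$ and homogeneity.
\end{proof}

\section{Derivation of the critical sample sizes}

\subsection{A small update that memorizes}

\begin{lemma}\label{lem:mem}
Assume (A). Let $d=\lfloor\dim E/3\rfloor$, and let $\rho\le d$ be an integer such that $D\le n\le\rho^2/\log^{11}D$. Set
\[
\beta=\frac{\sqrt n\,\log^5D}{\rho\,D^{1/4}} .
\]
W.h.p.\ there are updates $\delta_{\rm ex}$ and $\delta_{\rm lin}$, of rank at most $22\rho$ and operator norm at most $\beta$, such that
\[
H(\delta_{\rm ex})[X_\mu]=(H_0+\Lin(\delta_{\rm lin}))[X_\mu]=z'_\mu\qquad\text{for all }\mu .
\]
Moreover, the entries of $\delta_{\rm lin}$ are at most $\beta/\sqrt D$ in absolute value.
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling the residuals from part of the inputs.}
Choose orthogonal $d$-dimensional subspaces $E_1,E_2,E_3$ of $E$. Let $E_0$ be the orthogonal complement of their sum in $\mathbb R^D$. The residuals are $z'_\mu-H_0[X_\mu]=R[X_\mu]+\xi_\mu$, where $R=H^*+vv^\top-H_0$ has bounded Frobenius norm. Split $R$ into its ten symmetric blocks, indexed by $0\le i\le j\le3$. Together with the noise, this writes the residuals as a sum of eleven terms, which we fit separately.

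Let $g=(g_\mu)_\mu$ be one of these terms. It involves at most two of the subspaces, so it does not involve some $E_k$ with $k\in\{1,2,3\}$. Pick $l\in\{1,2,3\}\setminus\{k\}$. Let the columns of $V\in\mathbb R^{D\times d}$ be an orthonormal basis of $E_k$, and those of $V'\in\mathbb R^{D\times\rho}$ an orthonormal family in $E_l$. Set $A_\mu=X_\mu V$ and $B_\mu=X_\mu V'$. Then $(A_\mu)_\mu$ is independent of $(B_\mu,g_\mu)_\mu$.

Define the linear map $\mathcal A(Z)=(A_\mu ZB_\mu^\top)_\mu$ from $\mathbb R^{d\times\rho}$ to $\mathbb R^{nT^2}$, and let $\mathcal K=\mathcal A\mathcal A^*$. If $\mathcal A(Z)=g/2$, then the traceless symmetric matrix $\Xi_g=VZV'^\top+V'Z^\top V^\top$ satisfies $\Xi_g[X_\mu]=g_\mu$ for all $\mu$.

We have $\rho\ge\sqrt D$ and $n\le D^2$. So w.h.p.\ $\|\mathbf X\|_\op^2\le Cn$ and, for all $\mu$,
\begin{equation}\label{eq:good}
\|X_\mu\|_F^2\le CD,\qquad B_\mu B_\mu^\top\succeq(\rho/2)I_T,\qquad|g_\mu|\le\log^2D .
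\end{equation}

\emph{Step 2: the Gram matrix.}
Condition on the $B_\mu$, satisfying \eqref{eq:good} and with stacked operator norm at most $C\sqrt n$. Let $\alpha_{\mu i}\in\mathbb R^T$ be the $i$-th column of $A_\mu$. For $x=(x_\mu)_\mu$ with $x_\mu\in\mathbb R^{T\times T}$,
\[
\langle x,\mathcal Kx\rangle=\sum_{i=1}^d\Big|\sum_\mu\alpha_{\mu i}^\top x_\mu B_\mu\Big|^2 .
\]
Thus $\mathcal K$ is a sum of $d$ independent positive semidefinite matrices. Replace $\alpha_{\mu i}$ by $0$ when $|\alpha_{\mu i}|>\log D$, which w.h.p.\ changes nothing. The truncated vectors are independent and centered, with covariance at least $I_T/2$. Each summand then has norm at most $Cn\log^2D$ and expectation at least $(\rho/4)I$. Since $d\rho/(n\log^2D)\ge\log^9D$, the matrix Chernoff bound gives $\mathcal K\succeq(d\rho/8)I$ w.h.p. We take $Z=\frac12\mathcal A^*\mathcal K^{-1}g$.

\emph{Step 3: the size of $Z$.}
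Replace each $A_\mu$ by $\epsilon_\mu A_\mu$, with independent random signs. By Step 1, this preserves the law of $Z$. Let $\Sigma$ be the operator that multiplies block $\mu$ by $\epsilon_\mu$. Then $\mathcal A$ becomes $\Sigma\mathcal A$ and $\mathcal K$ becomes $\Sigma\mathcal K\Sigma$, so $Z$ becomes
\[
\tfrac12\mathcal A^*\mathcal K^{-1}\Sigma g=\sum_\mu\epsilon_\mu Z_\mu,\qquad\text{where }\langle Z_\mu,Y\rangle=\tfrac12\big\langle g_\mu,(\mathcal K^{-1}\mathcal AY)_\mu\big\rangle\text{ for all }Y .
\]
For unit vectors $f\in\mathbb R^d$ and $f'\in\mathbb R^\rho$, take $Y=ff'^\top$. The Cauchy--Schwarz inequality and Step 2 give
\begin{equation}\label{eq:series}
\sum_\mu(f^\top Z_\mu f')^2\le\frac{C\log^4D}{D^2\rho^2}\sum_\mu|A_\mu f|^2|B_\mu f'|^2 .
\end{equation}
Sum over an orthonormal basis in $f'$, or in $f$, and use \eqref{eq:good}. Both $\|\sum Z_\mu Z_\mu^\top\|_\op$ and $\|\sum Z_\mu^\top Z_\mu\|_\op$ are then at most $Cn\log^4D/(D\rho^2)$. The bound on Rademacher series gives, w.h.p.,
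\begin{equation}\label{eq:Zop}
\|Z\|_\op\le C\sqrt n\,\log^3D/(\rho\sqrt D).
\end{equation}
Now fix polynomially many deterministic pairs $(f,f')$. W.h.p.\ $\max_\mu|B_\mu f'|\le\log D$ for all of them, so the last sum in \eqref{eq:series} is at most $Cn\log^2D$. By Hoeffding's inequality, w.h.p.\ all these pairs satisfy
\begin{equation}\label{eq:Zentry}
|f^\top Zf'|\le C\sqrt n\,\log^4D/(\rho D).
\end{equation}

\emph{Step 4: from the matrix to the weights.}
Let $\Xi$ be the sum of the eleven matrices $\Xi_g$. It is supported on $E$, has rank at most $22\rho$, obeys the bound \eqref{eq:Zop}, and satisfies $(H_0+\Xi)[X_\mu]=z'_\mu$. Let $H_E$ be the restriction of $H_0$ to $E$, and extend its powers by zero on $E^\perp$. By \eqref{eq:E},
\[
\|H_E^{1/2}\|_\op\le CD^{-1/4},\qquad\|H_E^{-1/2}U\|_\op=1,\qquad\|H_E^{-1}U\|_\op\le CD^{1/4}.
\]
The matrix $Y=H_E^{-1/2}\Xi H_E^{-1/2}$ has $\|Y\|_\op\le C\sqrt n\log^3D/\rho\to0$. Set
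\[
\delta_{\rm lin}=\tfrac12\,\Xi H_E^{-1}U,\qquad\delta_{\rm ex}=H_E^{1/2}\big((I+Y)^{1/2}-I\big)H_E^{-1/2}U .
\]
Then $\Lin(\delta_{\rm lin})=\Xi$. Also $U+\delta_{\rm ex}=\Phi U$, where $\Phi$ equals $H_E^{1/2}(I+Y)^{1/2}H_E^{-1/2}$ on $E$ and the identity on $E^\perp$. Hence $H(\delta_{\rm ex})=\Phi H_0\Phi^\top=H_0+\Xi$.

Both updates have rank at most $\rank\Xi$. Since $|\sqrt{1+y}-1|\le|y|$, both have operator norm at most $CD^{1/4}\|\Xi\|_\op\le\beta$. Finally, entry $(i,j)$ of $\delta_{\rm lin}$ is $\frac12e_i^\top\Xi u_j$, where $u_j=H_E^{-1}Ue_j$ is deterministic and $|u_j|\le CD^{1/4}$. By \eqref{eq:Zentry}, it is at most $\beta/\sqrt D$ in absolute value.
\end{proof}

\subsection{Lower bounds: Results \ref{res:exp}(a) and \ref{res:rank}(a)}

The update $\delta_{\rm ex}$ has zero training loss. Any update of larger norm has a strictly larger objective, for every admissible loss and penalty. Hence $\|\hat\delta\|_p\le\|\delta_{\rm ex}\|_p$ whenever $\delta_{\rm ex}$ is feasible. Interpolators of minimal norm obey the same bound.

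For Result~\ref{res:exp}(a), take $\rho=d$, so that $\beta\le C\sqrt nD^{-5/4}\log^5D$. An update has at most $D$ singular values. Therefore
\[
\|\hat\delta\|_4\le D^{(1/4-1/p)_+}\|\hat\delta\|_p\le D^{\max\{1/4,1/p\}}\beta\le C\log^5D\,\sqrt{n/D^\nu}\le C/\log D,
\]
and \eqref{eq:stab} gives \eqref{eq:frozen}.

For Result~\ref{res:rank}(a), take $\rho=\min\{d,\lfloor r/22\rfloor\}$. The hypothesis forces $r\ge\sqrt D\log^{12}D$. So $\rho\ge cr$ and $n\le r^2/\log^{24}D$, and Lemma~\ref{lem:mem} applies. We obtain
\[
\|\hat\delta\|_4\le\|\hat\delta\|_F\le\sqrt r\,\beta\le C\log^5D\,\sqrt{n/(r\sqrt D)}\le C/\log D,
\]
and conclude in the same way. \qed

\subsection{Upper bounds: Results \ref{res:exp}(b) and \ref{res:rank}(b)}

Since $\|U\|_F^2\le\sqrt{DQ}$ and $P\ge D$, there is a unit vector $e\in\mathbb R^P$ with $|Ue|\le CD^{-1/4}$. The rank-one update $ve^\top$ satisfies $\|H(ve^\top)-H_0-vv^\top\|_F\to0$, so its test error is $\mathcal E'_{\rm or}+o(1)$.

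Comparison with $\delta=0$ gives $\|\hat\delta\|_p\le B:=\max\{2,(2T/\lambda)^{1/s}\}$. Comparison with $ve^\top$ then gives
\begin{equation}\label{eq:basic}
\mathcal E'(H(\hat\delta))\le\mathcal E'_{\rm or}+o(1)+C\lambda+2\sup_{\|\delta\|_p\le B}|\mathcal L(\delta)-\mathcal E'(H(\delta))|,
\end{equation}
where the supremum is over feasible updates.

Let $4/3\le p\le4$. Then $q\le4$, so $\|U\|_q\le D^{1/q-1/4}\|U\|_4\le CD^{3/4-1/p}$. Also $\|\delta\|_F^2\le D^{(1-2/p)_+}B^2\le D^{3/4-1/p}B^2$. Hence, with $n_c=D^\nu$,
\begin{equation}\label{eq:nuc}
\|H(\delta)-H_0\|_1\le2\|\delta\|_p\|U\|_q+\|\delta\|_F^2\le CB^2\sqrt{n_c/D}.
\end{equation}
The final bound also holds for $p<4/3$, because $\|\delta\|_{4/3}\le\|\delta\|_p$. In the setting of Result~\ref{res:rank}(b) it holds with $n_c=\max\{D,r\sqrt D\}$, because $\|\delta U^\top\|_1\le\sqrt r\,\|\delta\|_F\|U\|_\op$.

By Lemma~\ref{lem:unif}(ii), the supremum in \eqref{eq:basic} has expectation at most $CB^2\sqrt{n_c/n}$. With $\lambda=(n_c/n)^{s/8}$ this is $O((n_c/n)^{1/4})$, and \eqref{eq:oracle} follows.

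For $p>4$, take $\lambda=1/\log D$. Then $\|\delta\|_F\le D$ in the supremum. On this Frobenius ball, $\mathcal L-\mathcal E'\circ H$ is $C(1+\kappa_D)D$-Lipschitz by Lemma~\ref{lem:unif}(iii). The ball has a $D^{-2}$-net of size $\exp(CD^2\log D)$. Hoeffding's inequality bounds the supremum by $C\sqrt{D^2\log D/n}+o(1)=o(1)$. \qed

\section{Derivation of the learning curve}

We work under the assumptions of Result~\ref{res:curve}. In particular, $\|U\|_\op\le CD^{-1/4}$, and $\sqrt{n/D}$ is of order $D^{3/4-1/p}$, a positive power of $D$.

Let $\tilde U=D^{1/4}U$. Then $\tau_p^q$ is the limit of the $q$-th moment of the expected singular-value distribution of $\mathsf G\tilde U$. All moments of this distribution are bounded. Its second moment is at least $\Tr H_0/\sqrt D\ge c$. By H\"older's inequality, $0<\tau_p<\infty$.

\subsection{The attainable pre-activations form a ball}

\begin{lemma}\label{lem:ball}
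Let $b=2\tau_p/\sqrt\gamma$. The Hausdorff distance, in the norm $|\cdot|_1$, between
\[
\{\Lin(\delta)[\mathbf X]:\|\delta\|_p\le1\}\qquad\text{and}\qquad\{h\in\mathbb S^n:|h|_2\le b\}
\]
tends to zero in probability.
\end{lemma}

\begin{proof}
The Hausdorff distance between two compact convex sets is the largest difference of their support functions on the dual unit ball. For the pairing $\frac1n\sum_\mu\langle\zeta_\mu,h_\mu\rangle$, this ball is $\mathbb B$. Setting $f_\zeta=\|G(\zeta)U\|_q$, we must therefore prove
\begin{equation}\label{eq:dvo}
\sup_{\zeta\in\mathbb B}\big|2f_\zeta-b|\zeta|_2\big|=o(1).
\end{equation}

\emph{Step 1: uniform concentration.}
Let $\Omega=\{\|\mathbf X\|_\op\le C\sqrt n\}$, which holds w.h.p. On $\Omega$, the map $\mathbf X\mapsto G(\zeta)$ is $Cn^{-1/2}$-Lipschitz for the Frobenius norms. The squared Lipschitz constant of $f_\zeta$ on $\Omega$ is thus at most
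\[
Cn^{-1}D^{-1/2}D^{(2/q-1)_+}\le Cn^{-1}D^{-c},
\]
because $2/q-1=1-2/p<1/2$. Extend $f_\zeta$ from $\Omega$ to a function $\tilde f_\zeta$ on the whole space with the same constant. Gaussian concentration gives $\mathbb P(|\tilde f_\zeta-\E\tilde f_\zeta|>t)\le2\exp(-ct^2nD^c)$.

The set $\mathbb B$ has a $D^{-3}$-net of size $\exp(Cn\log D)$ for the norm $\max_\mu|\zeta_\mu|$. On $\Omega$, the map $\zeta\mapsto f_\zeta$ is $CD$-Lipschitz for this norm. By a union bound, \eqref{eq:dvo} follows if $2\E\tilde f_\zeta-b|\zeta|_2\to0$ along every deterministic sequence $\zeta\in\mathbb B$.

Fix such a sequence. We have $f_\zeta-\E\tilde f_\zeta=o(1)$. All moments of $f_\zeta$ are bounded, by Lemma~\ref{lem:unif}(i) and $\|U\|_q\le C\sqrt{n/D}$. So it suffices to show that $\E f_\zeta^q-(b|\zeta|_2/2)^q\to0$.

\emph{Step 2: comparison with the GOE.}
Let $Y=\sqrt{n/D}\,G(\zeta)$, so that
\begin{equation}\label{eq:fq}
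f_\zeta^q=(D^\nu/n)^{q/2}\,D^{-1}\|Y\tilde U\|_q^q .
\end{equation}
The matrix $Y$ is the sum of the independent centered matrices $Y_\mu=(X_\mu^\top\zeta_\mu X_\mu-(\Tr\zeta_\mu)I_D)/\sqrt{nD}$. By \eqref{eq:var}, $Y_\mu$ has the same covariance as $Y'_\mu=|\zeta_\mu|\mathsf G_\mu/\sqrt n$, where the $\mathsf G_\mu$ are independent GOE matrices. The sum of the $Y'_\mu$ has the law of $|\zeta|_2\mathsf G$. Both $\E\|Y_\mu\|_3^3$ and $\E\|Y'_\mu\|_3^3$ are at most $C(D/n)^{3/2}$.

We apply Lindeberg's method to the resolvent, as in \cite{chatterjee}. For $w\in\mathbb C\setminus\mathbb R$, set
\[
\psi(Y)=D^{-1}\Tr(\mathcal D(Y)-w)^{-1},\qquad\mathcal D(Y)=\begin{pmatrix}0&Y\tilde U\\\tilde U^\top Y&0\end{pmatrix}.
\]
By H\"older's inequality, the third derivative of $\psi$ in a direction $Z$ is at most $C|\mathrm{Im}\,w|^{-4}\|Z\|_3^3/D$ in modulus. Replace the $Y_\mu$ by the $Y'_\mu$ one at a time, and expand to third order. The terms of order one and two cancel, so
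\[
|\E\psi(Y)-\E\psi(|\zeta|_2\mathsf G)|\le C_w\,\frac nD\Big(\frac Dn\Big)^{3/2}\to0 .
\]
Consider the expected eigenvalue counting measures of $\mathcal D(Y)$ and $\mathcal D(|\zeta|_2\mathsf G)$, divided by $D$. They have bounded mass and bounded moments of all orders. By the last display, they have the same limit along any subsequence on which both converge. Their integrals of $|x|^q$ therefore differ by $o(1)$, which means
\[
\E D^{-1}\|Y\tilde U\|_q^q=|\zeta|_2^q\,\tau_p^q+o(1).
\]
Together with \eqref{eq:fq}, this proves the claim.
\end{proof}

\subsection{Splitting an update}

Fix a constant $B$ and let $\|\delta\|_p\le B$. Write $\delta=\delta^++\delta^-$, where $\delta^+$ keeps the singular values above $1/\log D$, and let $\Gamma=\delta^+\delta^{+\top}$. Then
\[
\|\delta\|_p^p=\|\delta^+\|_p^p+\|\delta^-\|_p^p,\qquad H(\delta)=H_0+\Gamma+\Lin(\delta^-)+\Lin(\delta^+)+\delta^-\delta^{-\top}.
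\]
The rank of $\delta^+$ is at most $(B\log D)^p$. So $\|\Gamma\|_1\le C\log^pD$ and $\|\Lin(\delta^+)\|_1\to0$. Since $4/3<p<4$, we also have $\|\Gamma\|_F\le B^2$ and
\begin{gather*}
\|\delta^-\delta^{-\top}\|_F^2\le B^p(\log D)^{p-4}\to0,\qquad\|\Lin(\delta^-)\|_F\le CD^{(1/2-1/p)_+-1/4}\to0,\\
\sqrt{D/n}\,\|\delta^-\delta^{-\top}\|_1\le CD^{(1-2/p)_+-(3/4-1/p)}\to0 .
\end{gather*}
With Lemma~\ref{lem:unif}(iii) we obtain, uniformly over $\|\delta\|_p\le B$,
\begin{align}
\|H(\delta)-H_0-\Gamma\|_F&=o(1),\label{eq:ontest}\\
\big|\big(H(\delta)-H_0-\Gamma-\Lin(\delta^-)\big)[\mathbf X]\big|_1&=o(1).\label{eq:ontrain}
\end{align}
Define the residuals $g_\mu(\Gamma)=\pi(z'_\mu-(H_0+\Gamma)[X_\mu])$. Since $\|H^*-H_0\|_\op\le C/\sqrt D$, identity \eqref{eq:pi} gives
\begin{equation}\label{eq:res}
\E|g_\mu(\Gamma)|^2=m\big(\De+\|vv^\top-\Gamma\|_F^2\big)+o(1),
\end{equation}
uniformly over deterministic $\Gamma$ with $\|\Gamma\|_1\le C\log^pD$. Note also that $\tilde\gamma=m/b^2$.

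\subsection{Proof of Result \ref{res:curve}}

\emph{Step 1: an update of cost $\min F$.}
Let $a\in\argmin F$ and $g=g(avv^\top)$. By \eqref{eq:res} and Chebyshev's inequality, $|g|_2^2=m(\De+(1-a)^2)+o(1)$. Lemma~\ref{lem:ball} provides $\delta_1$ with $\|\delta_1\|_p\le|g|_2/b$ and $|\Lin(\delta_1)[\mathbf X]-g|_1=o(1)$.

Let $u=v/|v|$, let $e\in\mathbb R^P$ be a unit vector, and set
\[
\delta_2=(I-uu^\top)\,\delta_1^-\,(I-ee^\top),\qquad\delta=\sqrt a\,ve^\top+\delta_2 .
\]
The two terms of $\delta$ have orthogonal row spaces and orthogonal column spaces. Hence $\delta\delta^\top=avv^\top+\delta_2\delta_2^\top$ and $\|\delta\|_p^p\le F(a)+o(1)$.

The difference $\delta-\delta_1$ has rank $O(\log^pD)$ and bounded operator norm, so $\|\Lin(\delta-\delta_1)\|_1=o(1)$. The singular values of $\delta_2$ are at most those of $\delta_1^-$, so $\delta_2\delta_2^\top$ obeys the bounds given above for $\delta^-\delta^{-\top}$. By Lemma~\ref{lem:unif}(iii), $H(\delta)[\mathbf X]$ is therefore within $o(1)$ of $(H_0+avv^\top)[\mathbf X]+g$ in $|\cdot|_1$. Each component of the latter differs from $z'_\mu$ by a multiple of the all-ones matrix, which the softmax ignores. Thus $\mathcal L(\delta)=o(1)$.

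Choose a deterministic $\varepsilon_D\to0$ such that w.h.p.\ $\mathcal L(\delta)\le\varepsilon_D$ and $\|\delta\|_p^p\le\min F+\varepsilon_D$. If $\varepsilon_D\ll\lambda\ll1$, comparing the objectives of $\hat\delta$ and $\delta$ gives
\begin{equation}\label{eq:up}
\mathcal L(\hat\delta)=o(1),\qquad\|\hat\delta\|_p^p\le\min F+o(1).
\end{equation}

\emph{Step 2: the cost of any near-interpolator.}
Split $\hat\delta$ as above, and let $g=g(\Gamma)$. By \eqref{eq:ontrain} and Lemma~\ref{lem:ball}, there is $h\in\mathbb S^n$ such that
\[
|h|_2\le b\|\hat\delta^-\|_p,\qquad\big|H(\hat\delta)[\mathbf X]-(H_0+\Gamma)[\mathbf X]-h\big|_1=o(1).
\]
W.h.p.\ $|z'|_2\le C$, so at most a fraction $C/R^2$ of the samples has $|z'_\mu|>R$. Combine this with \eqref{eq:ident} and $\mathcal L(\hat\delta)=o(1)$, and let $R\to\infty$. It follows that, for every $\epsilon>0$, the fraction of samples with $|g_\mu-\pi h_\mu|>\epsilon$ is $o(1)$. Hence, for fixed $\vartheta>0$,
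\[
\frac1n\sum_\mu\min\{|g_\mu|,\vartheta\}^2\le|h|_2^2+o(1).
\]
The summand is a Lipschitz function of $\Gamma[X_\mu]$. By Lemma~\ref{lem:unif}(ii), the left side is within $o(1)$ of its population value, uniformly over $\|\Gamma\|_1\le C\log^pD$. Since $\|\Gamma\|_F$ is bounded, so is the fourth moment of $g_\mu(\Gamma)$. Removing the truncation thus changes the population value by at most $C/\vartheta^2$. Using \eqref{eq:res} and letting $\vartheta\to\infty$, we find
\begin{equation}\label{eq:low}
\|\hat\delta^-\|_p^2\ge\tilde\gamma\big(\De+\|uu^\top-\Gamma\|_F^2\big)-o(1).
\end{equation}

\emph{Step 3: conclusion.}
Let $\hat a=u^\top\Gamma u\geq0$ and $\hat x=\|\Gamma-\hat auu^\top\|_F$. Then $\|uu^\top-\Gamma\|_F^2=(1-\hat a)^2+\hat x^2$ and $\|\hat\delta^+\|_p^p\ge\hat a^{p/2}$. By \eqref{eq:up} and \eqref{eq:low},
\[
\hat a^{p/2}+\big[\tilde\gamma(\De+(1-\hat a)^2+\hat x^2)\big]^{p/2}\le\min F+o(1).
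\]
The left side is a continuous coercive function of $(\hat a,\hat x)$. Its minimum is $\min F$, attained exactly on $(\argmin F)\times\{0\}$. So the distance from $(\hat a,\hat x)$ to this set is $o(1)$, and \eqref{eq:ontest} gives the first claim.

By \eqref{eq:stab}, it remains to find the limit of $\mathcal E'(H_0+avv^\top)$. Compressing $H_0$ and $H^*$ to $u^\perp$ changes them by $O(D^{-1/2})$ in Frobenius norm. It makes their pre-activations independent of $\chi=Xu$. Any linear combination of the entries of these pre-activations is a centered Gaussian quadratic form with bounded variance and vanishing largest coefficient. It is asymptotically Gaussian by Lyapunov's theorem, and its covariance follows from \eqref{eq:var}. Since $\ell$ is bounded and continuous, \eqref{eq:test} follows. \qed

\section{Derivation of the bound on descent algorithms}\label{app:descent}

Condition \eqref{eq:armijo} does not change when the norm is rescaled. For the largest-entry norm we may thus take $\|\delta\|_\bullet=\sqrt{DP}\max_{ij}|\delta_{ij}|$, and we set $p=2$. In all cases $\|\delta\|_p\le\|\delta\|_\bullet$. Lemma~\ref{lem:mem} with $\rho=d$ gives
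\[
\|\delta_{\rm lin}\|_\bullet\le\beta_\bullet:=C\sqrt n\,D^{1/p-5/4}\log^5D .
\]

\emph{Step 1: a gradient inequality.}
Let $\omega=\sqrt{n/D^\nu}\le D^{-\epsilon/2}$. Every $\delta$ with $\|\delta\|_\bullet\le D^{\epsilon/8}\beta_\bullet$, including $\delta_{\rm lin}$, satisfies
\begin{equation}\label{eq:region}
\|\delta\|_4\le CD^{\epsilon/8}\omega\log^5D,\qquad\sqrt{D/n}\,\|\delta\|_F^2\le CD^{\epsilon/4}\omega\log^{10}D .
\end{equation}
For the second bound, use $\|\delta\|_F\le\|\delta\|_p$ when $p\le2$. When $p\ge2$, use $\|\delta\|_F\le D^{1/2-1/p}\|\delta\|_p$ and $\sqrt n/D\le\omega$.

For such a $\delta$, set $V=U+\delta$ and $\Upsilon=\delta_{\rm lin}\delta^\top+\delta\delta_{\rm lin}^\top-\delta\delta^\top$. Then
\[
H(\delta)-H_0-\Lin(\delta_{\rm lin})=(\delta-\delta_{\rm lin})V^\top+V(\delta-\delta_{\rm lin})^\top+\Upsilon .
\]
On $X_\mu$, the left side has pre-activation $H(\delta)[X_\mu]-z'_\mu$. Convexity gives $\ell(z,z')\le\langle\nabla_z\ell(z,z'),z-z'\rangle$. Averaging over the samples, we get
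\[
\mathcal L(\delta)\le\langle\nabla\mathcal L(\delta),\delta-\delta_{\rm lin}\rangle+C|\Upsilon[\mathbf X]|_1 .
\]
By \eqref{eq:region}, H\"older's inequality and Lemma~\ref{lem:unif}(iii), the last term is at most $C\kappa_DD^{-\epsilon/4}\log^{10}D$. Set $\theta=D^{-\epsilon/5}$. W.h.p., all such $\delta$ therefore satisfy
\begin{equation}\label{eq:grad}
\mathcal L(\delta)-\theta\le\|\nabla\mathcal L(\delta)\|_\circ\,(\|\delta\|_\bullet+\beta_\bullet).
\end{equation}

\emph{Step 2: the length of the path.}
Let $R_t=\beta_\bullet+\sum_{j<t}\|\delta_{j+1}-\delta_j\|_\bullet$. Suppose that $R_t\le D^{\epsilon/8}\beta_\bullet$ and $\mathcal L(\delta_t)>\theta$. Then \eqref{eq:armijo}, \eqref{eq:grad} and the inequality $1-c_0x\le(1+x)^{-c_0}$ give
\[
\mathcal L(\delta_{t+1})-\theta\le(\mathcal L(\delta_t)-\theta)\Big(1-c_0\frac{R_{t+1}-R_t}{R_t}\Big)\le(\mathcal L(\delta_t)-\theta)\Big(\frac{R_t}{R_{t+1}}\Big)^{c_0}.
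\]
W.h.p.\ $\mathcal L(0)\le C$. Let $t_*$ be the first index with $R_{t_*}>D^{\epsilon/8}\beta_\bullet$, if there is one. Either the loss was at most $\theta$ before $t_*$, or the last inequality can be iterated up to $t_*$. The loss is non-increasing, so in both cases, for all $t\ge t_*$,
\[
\mathcal L(\delta_t)\le\theta+CD^{-c_0\epsilon/8}<D^{-\eta}.
\]
Every iterate with $\mathcal L(\delta_t)\ge D^{-\eta}$ therefore satisfies \eqref{eq:region}. By \eqref{eq:stab},
\[
\|H(\delta_t)-H_0\|_F\le CD^{-3\epsilon/8}\log^5D\le D^{-\eta}.
\]
This proves Result~\ref{res:descent}. \qed

\end{document}
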